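# Non-Hermitian β-Ensembles: Obstructions to Matrix Models for the Two-Dimensional Coulomb Gas

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the two-dimensional Coulomb gas of $N\ge3$ particles in a Gaussian potential, at inverse temperature $\beta>0$, is exactly the eigenvalue law of an $N\times N$ matrix with independent entries. For tridiagonal matrices we prove that it never is, whatever the laws of the entries. This includes the Ginibre value $\beta=2$. For matrices of arbitrary shape we prove that a model can exist only if $\beta=2$ or $\beta\le4/3$. If every entry is constant or has a bounded density, only $\beta=2$ is possible. The range $0<\beta\le4/3$ stays open for general shapes with entries that are singular at zero.

We also treat entries that are holomorphic polynomials in independent complex variables whose densities are continuous and positive outside finite sets. For $N\ge4$ these cannot give $\beta>2$ with any locally bounded weight. In contrast, for $\beta<2/(N-1)$ a tridiagonal matrix of this kind realises exactly the Coulomb gas with an integrable Dotsenko–Fateev weight.

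## 1 Introduction

Dumitriu and Edelman [DE] showed that the Gaussian log-gas on the line is, at every temperature, the spectrum of a tridiagonal matrix with independent entries. In the plane, Ginibre's ensemble [Gi] gives the Coulomb gas at $\beta=2$, and Householder reflections reduce it only to Hessenberg form [KV]. Chafaï [Ch] records the question whether a model with independent entries exists for other $\beta$. Finding a matrix ensemble for this gas is a central goal of Päßler's thesis [Pä].

Several candidates have been studied. A normal matrix ensemble gives the right law, but its entries are dependent [AMP]. The tridiagonal ensembles of Mezzadri and Taylor [MT] and of Akemann, Mezzadri, Päßler and Taylor [AMPT] give the Coulomb density multiplied by an integral over eigenvector components. The thesis closes by suggesting that other sparse shapes and less classical entry laws might do better. Xiao, Chen and Ryu [XCR] found that the Gaussian complex symmetric and self-dual ensembles are not pair gases.

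These works concern particular ensembles. Here the laws of the entries are left free, and we prove that in large classes no choice can succeed. We know of no earlier result of this kind for the planar gas.

### 1.1 The Ensembles and the Main Results

Let $\Delta(z)=\prod_{i<j}(z_j-z_i)$. The Coulomb gas in a Gaussian potential has the density
$$P_{N,\beta}(z)=Z^{-1}\,|\Delta(z)|^\beta\, e^{-\sum_j|z_j|^2},\qquad z\in\mathbb C^N .$$

**Definition 1.1.** A random complex $N\times N$ matrix $M$ is a *model* for $P_{N,\beta}$ if its eigenvalues, in uniformly random order, have this density. It has *independent entries* if the diagonal entries and the pairs $(M_{ij},M_{ji})$, $i<j$, are independent, and the two entries of each pair are either independent or equal.

The entries may be constant, discrete or heavy-tailed, and their laws may depend on $N$ and $\beta$. All three tridiagonal ensembles of [Pä] have independent entries in this sense.

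**Theorem 1.2.** *Let $N\ge3$ and $\beta>0$. No tridiagonal matrix with independent entries is a model for $P_{N,\beta}$.*

*More generally, suppose that the off-diagonal entries of $M$ vanish outside the edges of a fixed tree on $\{1,\dots,N\}$, and that the diagonal entries and the products $M_{ij}M_{ji}$ along the edges are independent. Then $M$ is not a model for $P_{N,\beta}$.*

**Theorem 1.3.** *Let $N\ge3$ and $\beta>0$, and let $M$ be a model for $P_{N,\beta}$ with independent entries. Then one of the following holds.*

1. *$\beta=2$.*
2. *$\beta\le4/3$, and some off-diagonal entry that is not almost surely zero satisfies $\mathbb E|M_{ij}|^{-p}=\infty$ for all $p>\beta$.*

*In particular, a model with independent entries, each constant or with a bounded density on $\mathbb C$, exists if and only if $\beta=2$.*

Thus no family with independent entries covers all temperatures. The excluded range contains every $\beta>2$. It also contains both values $1.4$ and $2.6$ that were fitted to the classes AI$^\dagger$ and AII$^\dagger$ in [AMP, Pä].

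**Remark 1.4.** The bound $\beta\le2$ is the easy part. It is a rigorous form of the argument of Grobe and Haake [GH] for cubic level repulsion. The exclusion of $4/3<\beta<2$ comes from collisions of three eigenvalues.

### 1.2 Structure of the Paper

Section 2 shows that the diagonal of a model must be Gaussian. Section 3 proves Theorem 1.2 by moving the eigenvalues far apart. Section 4 proves Theorem 1.3, and a version for general weights, by moving them close together. Section 5 treats polynomial entries and gives the exact high-temperature model. Section 6 lists open problems.

We write $M=\operatorname{diag}(a)+A$, where $A$ has zero diagonal. The norm $\|\cdot\|$ is the Frobenius norm, and $\operatorname{vol}$ is Lebesgue measure. Constants $c,C>0$ may depend on $N$, $\beta$ and the laws of the entries.

## 2 The Role of the Diagonal

**Proposition 2.1.** *Let $M$ be a model for $P_{N,\beta}$ with $a_1,\dots,a_N,A$ independent. Then each $a_i$ has the density $e^{-|a|^2}/\pi$.*

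*Proof.* The centre of mass separates in $P_{N,\beta}$. So $p=\operatorname{Tr}M$ is a centred circular Gaussian variable with $\mathbb E|p|^2=N$, and it is independent of
$$Y=\sum_j(z_j-p/N)^2=\sum_i(a_i-p/N)^2+\operatorname{Tr}A^2 .$$
By Cramér's theorem [Cr], independent summands of a Gaussian vector are Gaussian. Hence each $a_i$ is a Gaussian vector in $\mathbb R^2=\mathbb C$, and the covariance matrices satisfy $\sum_iC_i=\frac N2I$.

For $t\in\mathbb R^2$, reweight the probability measure by a normalised multiple of $e^{\langle t,p\rangle}$. This preserves the law of $Y$. It also amounts to shifting each $a_i$ by $C_it$. With $d_i=C_it-t/2$ we have $\sum_i d_i=0$, and therefore
$$Y+2\sum_id_ia_i+\sum_id_i^2\ \overset{d}{=}\ Y .$$
It follows that $\sum_i|d_i|^2\operatorname{Var}(a_i)\le\operatorname{Var}(Y)<\infty$ for all $t$. The left side is quadratic in $t$, so it vanishes. Each $C_i$ is therefore $0$ or $I/2$, and their sum forces $C_i=I/2$ for all $i$.

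It remains to find the means $\mu_i$. For $t\in\mathbb C$ with $|t|<1$, scaling gives
$$\mathbb Ee^{\operatorname{Re}(t\operatorname{Tr}A^2)}\prod_i\mathbb Ee^{\operatorname{Re}(ta_i^2)}\le\mathbb Ee^{|t|\sum|z_j|^2}=(1-|t|)^{-N-\beta N(N-1)/4}.$$
Every factor on the left is bounded below uniformly in $t$. If $t\mu_i^2>0$, the $i$th factor equals $(1-|t|^2)^{-1/2}\exp\big(|t||\mu_i|^2/(1-|t|)\big)$. Letting $|t|\to1$ shows that $\mu_i=0$. ∎

**Lemma 2.2.** *In a model with independent entries, one can replace some off-diagonal entries by $0$ to obtain a model whose entries have moments of all orders.*

*Proof.* Let $X$ be an off-diagonal entry, or the common value of an equal pair. Then $\det M$ is a polynomial in $X$ whose coefficients are independent of $X$, and $\det M$ has all moments. If this polynomial is non-constant with positive probability, Fubini's theorem shows that $X$ has all moments.

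Otherwise the coefficients of $X$ and $X^2$ almost surely vanish identically as polynomials in $a$, since $a$ has a density. The characteristic polynomial then does not involve $X$, and we set $X=0$. We treat the variables one at a time. ∎

## 3 Tridiagonal Ensembles

Our goal is Theorem 1.2. A model that produces large eigenvalues with the correct Gaussian cost must be nearly normal. On a tree, near-normality prevents adjacent edges from both being large, unless three eigenvalues are almost collinear. This leaves too few large entries to account for the factor $|\Delta|^\beta$.

### 3.1 The Setup

Suppose that a matrix as in Theorem 1.2 is a model. On a tree, the characteristic polynomial depends only on $a$ and the products $M_{ij}M_{ji}$. We may therefore take $M$ complex symmetric, with independent entries $b_e$ on the edges $e=\{i,j\}$.

Let
$$\mathcal D(M)=\|M\|^2-\sum_j|z_j|^2\ge0$$
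be the squared norm of the strictly triangular part of a Schur form of $M$. Define the measure $d\mathbb Q=e^{\|M\|^2}d\mathbb P$. By Proposition 2.1,
$$d\mathbb Q=\prod_i\frac{d^2a_i}{\pi}\prod_ed\mathbb Q_e(b_e),$$
where $\mathbb Q_e$ is the law of $b_e$ multiplied by $e^{2|b_e|^2}$. For every symmetric Borel set $\mathcal C\subset\mathbb C^N$, the model property gives
$$\int_{\{z\in\mathcal C\}}e^{-\mathcal D(M)}\,d\mathbb Q=Z^{-1}\int_{\mathcal C}|\Delta(z)|^\beta\,d^{2N}z. \tag{3.1}$$

We need two facts from linear algebra. The bound on $\mathcal D$ below is a crude form of an inequality of László [Lá].

**Lemma 3.1.**

(a) *$\|MM^\dagger-M^\dagger M\|\le6\|M\|\,\mathcal D(M)^{1/2}$.*

(b) *If $M=M_0+E$ with $M_0$ normal, then $\mathcal D(M)\le4N\|E\|^2$. The eigenvalues of $M$ and $M_0$ can be matched within distance $2N\|E\|$.*

*Proof.* Work in a Schur basis of $M$. Part (a) follows by expanding the commutator.

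For (b), split the indices into $\{1,\dots,l\}$ and its complement. The two off-diagonal blocks of a normal matrix have equal norms. The lower block of $M_0$ is that of $-E$, so the upper block of $M$ has norm at most $2\|E\|$. Summing the squares over $l$ bounds $\mathcal D(M)$.

For $0\le t\le1$, the spectrum of $M_0+tE$ lies within $\|E\|$ of that of $M_0$. Continuity in $t$ gives the matching. ∎

### 3.2 The Weight of One or Two Edges

Let $s_e$ be the smallest number in $\{1,2,4,\dots\}$ with $|b_e|\le s_e$. Put $W_e(s)=\mathbb Q_e(s_e=s)/s$.

**Lemma 3.2.** *We have $W_e(s)\le Cs^{\beta(N-1)}$. If $e,e'$ have no common vertex and $s\ge s'\ge2$, then*
$$W_e(s)\,W_{e'}(s')\le C\,s^{\beta(N-1)}\,(s')^{\beta(N-2)} .$$

*Proof.* We start with the second bound. For $e=\{i,j\}$ with $s_e=s$, require
$$|a_i-\lambda b_e|\le1\quad\text{and}\quad|a_j-b_e/\lambda|\le1\qquad\text{for some }\lambda\in[1,2].$$
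These pairs $(a_i,a_j)$ have volume at least $cs$. Impose the same condition on $e'$. Let the other diagonal entries lie in the unit disc, and let the other $b_f$ lie in fixed bounded sets of positive measure. The resulting event has $\mathbb Q$-measure at least $c\,(ss')^2W_e(s)W_{e'}(s')$.

The block $b_e\begin{pmatrix}\lambda&1\\1&1/\lambda\end{pmatrix}$ is normal, with eigenvalues $0$ and $b_e(\lambda+1/\lambda)$. So on our event $M$ is within bounded distance of a normal matrix, and $\mathcal D(M)\le C$ by Lemma 3.1. By the same lemma, one eigenvalue has modulus at most $Cs$, another at most $Cs'$, and the rest at most $C$.

The integral of $|\Delta|^\beta$ over this region is at most $C(ss')^2s^{\beta(N-1)}(s')^{\beta(N-2)}$. Now (3.1) gives the second bound.

The same argument with one edge gives the first bound for $s\ge2$. The case $s=1$ is trivial. ∎

### 3.3 Eigenvalues in General Position

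Fix disjoint closed discs $D_1,\dots,D_N$ such that no line meets three of them. Let $\mathcal C_R$ be the set of configurations with one point in each dilated disc $RD_j$. Put $\ell=\sqrt{\log R}$.

**Lemma 3.3.** *Fix $K>0$. For large $R$, if $z\in\mathcal C_R$ and $\mathcal D(M)\le K\log R$, then $\|M\|\le CR$ and*
$$|\operatorname{Im}((a_i-a_j)\bar b_e)|\le CR\ell\quad\text{for every edge }e=\{i,j\}, \tag{3.2}$$
$$|b_eb_{e'}|\le CR\ell\quad\text{for distinct adjacent edges }e,e'. \tag{3.3}$$

*Proof.* The norm bound follows from the definition of $\mathcal D$. Since the graph is a tree, the $(i,j)$ entry of $MM^\dagger-M^\dagger M$ has modulus $2|\operatorname{Im}((a_i-a_j)\bar b_e)|$. For $e=\{i,j\}$ and $e'=\{j,l\}$, the $(i,l)$ entry has modulus $2|\operatorname{Im}(b_e\bar b_{e'})|$. Lemma 3.1(a) therefore gives (3.2), and also
$$|\operatorname{Im}(b_e\bar b_{e'})|\le CR\ell. \tag{3.4}$$

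Suppose that (3.3) fails. Then $|b_eb_{e'}|/(R\ell)\to\infty$ along a sequence with $R\to\infty$. We may assume that $M/R\to M_\infty$ and $b_e/|b_e|\to\theta$.

Consider the graph formed by $e$, $e'$ and the edges on which $M_\infty$ is non-zero. Let $T$ be its component containing $e$ and $e'$. As all entries are $O(R)$, every edge $f$ of $T$ satisfies $|b_f|/\ell\to\infty$. Any two adjacent edges $f,f'$ of $T$ satisfy $|b_fb_{f'}|/(R\ell)\to\infty$.

By (3.4), all $b_f$ on $T$ become parallel to $\theta$. By (3.2), the limiting differences $(a_i-a_j)/R$ along $T$ lie in $\theta\mathbb R$. Thus the restriction of $M_\infty$ to $T$ has the form $\zeta I+\theta H$ with $H$ real symmetric.

This restriction is a direct summand of $M_\infty$ of size at least three. So three eigenvalues of $M_\infty$ are collinear, contrary to the choice of the discs. ∎

### 3.4 Proof of Theorem 1.2

For $\mathcal C=\mathcal C_R$, the right side of (3.1) equals $cR^{2N+\beta N(N-1)/2}$. We bound the left side.

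By Lemma 3.2, $\mathbb Q(\|M\|^2\le x)\le Cx^C$ for $x\ge1$. So the region $\mathcal D(M)>K\log R$ contributes at most
$$\sum_{n\ge\lfloor K\log R\rfloor}Ce^{-n}(R^2+n)^C ,$$
which tends to zero if $K$ is large. Fix such a $K$.

In the remaining region Lemma 3.3 applies. Use $a_1$ and the differences $a_i-a_j$ along the edges as coordinates. By (3.2), for fixed $b$ the admissible $a$ have volume at most $CR^{2N}\prod_e(\ell/s_e)$. There are at most $C(\log R)^{N-1}$ possible tuples $(s_e)$. Hence
$$R^{\beta N(N-1)/2}\le C(\log R)^C\max_{(s_e)}\prod_eW_e(s_e). \tag{3.5}$$
Here the maximum is over tuples with $s_e\le\rho^2$ for all $e$ and $s_es_{e'}\le\rho^2$ for adjacent edges, where $\rho^2=CR\ell$.

Call $e$ *heavy* if $s_e>\rho$. No two heavy edges share a vertex. Choose a root, and pair each heavy edge not containing the root with the next edge on the way to the root. These partner edges are distinct and not heavy, and each pair has product at most $\rho^2$. There are two cases.

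- **At most one edge is heavy.** Since $N\ge3$, we can put the root outside it. Then $\prod_es_e\le\rho^{N-1}$, and Lemma 3.2 gives $\prod_eW_e(s_e)\le C\rho^{\beta(N-1)^2}$.
- **At least two edges are heavy.** At most one contains the root, so $\prod_es_e\le\rho^N$. Applying the second bound of Lemma 3.2 to two heavy edges gains a factor $\rho^{-\beta}$.

In both cases $\prod_eW_e(s_e)\le C\rho^{\beta N(N-1)-\beta}$. Then (3.5) gives $R^{\beta/2}\le C(\log R)^C$, which is false for large $R$. ∎

## 4 Ensembles of Arbitrary Shape

Our goal is the following statement, in which the confining weight is arbitrary. With Proposition 2.1 and Lemma 2.2 it implies the alternative in Theorem 1.3. The last sentence of that theorem then follows, because a variable with bounded density on $\mathbb C$ has negative moments of all orders $p<2$, and Ginibre's matrix is a model for $\beta=2$.

**Theorem 4.1.** *Let $N\ge3$ and $\beta>0$. Assume that*

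- *$M$ has independent entries with moments of all orders;*
- *each diagonal entry has a bounded density that is bounded away from zero on compact sets;*
- *the eigenvalues have a density $h(z)|\Delta(z)|^\beta$, where $h$ and $1/h$ are bounded on compact sets.*

*Then one of the two conclusions of Theorem 1.3 holds.*

We keep these assumptions in Sections 4.1–4.4. For $\beta<2$, close pairs of eigenvalues are so frequent that $A$ must often be nearly reducible. For $\beta>4/3$, these nearly reducible matrices create too many close triples.

### 4.1 The Setup

For a directed path $p$ without repeated vertices, let $|p|$ be its number of edges and $A(p)$ the product of the entries of $A$ along it. For $u\ne v$ put
$$\omega_{uv}=\max_{p:\,u\to v}|A(p)|,\qquad\kappa_{uv}=\omega_{uv}\omega_{vu},\qquad\kappa=\min_{u\ne v}\kappa_{uv}.$$
Thus $\kappa=0$ exactly when $A$ is reducible.

Fix $L_0\ge1$ such that $\mathcal B=\{\max|A_{ij}|\le L_0\}$ has probability at least $1/2$. Harris's inequality [Ha] says that decreasing events in independent real variables are positively correlated. Applied to the moduli of the entries, it gives
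$$\mathbb P(\kappa\le\eta)\le2\,\mathbb P(\{\kappa\le\eta\}\cap\mathcal B). \tag{4.1}$$
Every walk contains a path with the same endpoints. So on $\mathcal B$, for distinct $u,v,w$,
$$\omega_{uw}\omega_{wv}\le L_0^{2N}\omega_{uv}. \tag{4.2}$$

### 4.2 Producing Collisions

**Lemma 4.2.** *Fix $A\in\mathcal B$ and $v\ne w$. Let $0<\varepsilon\le b\le2L_0^N$, with $\varepsilon$ small, and suppose that $\kappa_{vw}\le b^2$. The following hold with constants independent of $A,b,\varepsilon$.*

(a) *With probability at least $c\varepsilon^6/b^2$ in $a$, we have $\|M\|\le C$ and $M$ has two eigenvalues in $|z|\le C\varepsilon$.*

(b) *Suppose also that a third index $u$ satisfies $\kappa_{uv}\le b\varepsilon^3$ and $\kappa_{uw}\le4L_0^{4N}\varepsilon^3/b$. Then with probability at least $c\varepsilon^8/b^2$, we have $\|M\|\le C$ and $M$ has three eigenvalues in $|z|\le C\varepsilon$.*

*Proof.* Let $T=\{v,w\}$ in (a) and $T=\{u,v,w\}$ in (b). For $i\notin T$ require $|a_i-K|\le1$, where $K$ is a large constant. The Schur complement
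$$\Sigma(z)=A_{TT}-A_{TT^c}(M_{T^cT^c}-z)^{-1}A_{T^cT}$$
is holomorphic for $|z|\le2$, where it equals $A_{TT}+O(1/K)$. Expanding the inverse as a sum over walks gives $|\Sigma_{ij}(z)|\le2\omega_{ij}$ for $i\ne j$.

Put $X_i(z)=a_i+\Sigma_{ii}(z)-z$. The eigenvalues of $M$ in the unit disc are the zeros of the determinant $\Phi(z)$ of the matrix with diagonal entries $X_i$ and off-diagonal entries $\Sigma_{ij}$.

We first tune $a_v$ and $a_w$. Let $Q=\Sigma_{vw}\Sigma_{wv}$ and $G=X_vX_w-Q$, and require
$$|G(0)|\le\varepsilon^2,\qquad|G'(0)|\le\varepsilon. \tag{4.3}$$
Use $x=X_v(0)$ and $y=X_w(0)$ as variables. Then
$$G(0)=xy-Q(0),\qquad G'(0)=X_w'(0)\,x+X_v'(0)\,y-Q'(0).$$
Here $X_i'(0)=-1+O(1/K)$ does not depend on $x,y$, and $Q(0)$ and $Q'(0)$ are $O(b^2)$.

The map $(x,y)\mapsto(G(0),G'(0))$ is onto $\mathbb C^2$. On the set (4.3) we have $|x|,|y|\le Cb$, with $C$ independent of $K$. So the complex Jacobian of the map is $O(b)$ there, and the set (4.3) has volume at least $c\varepsilon^6/b^2$.

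On this set $G''(0)=2+O(1/K)$. Fixing $K$ large, we get
$$G(z)=c_2z^2+O(\varepsilon^2+\varepsilon|z|+|z|^3),\qquad|c_2|\ge\tfrac12 .$$
In case (a) we have $\Phi=G$. Rouché's theorem on the circle $|z|=\Lambda\varepsilon$, with $\Lambda$ a large constant, gives two zeros.

In case (b) require also $|X_u(0)|\le\varepsilon$, which costs a factor $c\varepsilon^2$. We have
$$\Phi=X_uG-\Sigma_{uw}\Sigma_{wu}X_v-\Sigma_{uv}\Sigma_{vu}X_w+\Sigma_{uv}\Sigma_{vw}\Sigma_{wu}+\Sigma_{uw}\Sigma_{wv}\Sigma_{vu}.$$
On $|z|=\Lambda\varepsilon$ the second term is at most $C(\varepsilon^3/b)(b+\Lambda\varepsilon)\le C\Lambda\varepsilon^3$. By (4.2), the last three terms are $O(\kappa_{uv})=O(\varepsilon^3)$. Hence
$$\Phi(z)=c_3z^3+O(\Lambda^2\varepsilon^3+\Lambda^4\varepsilon^4),\qquad|c_3|\ge\tfrac14 ,$$
and Rouché's theorem gives three zeros.

All diagonals used lie in a fixed compact set, where their density is bounded below. ∎

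**Proposition 4.3.** *We have $\beta\le2$ and $\kappa>0$ almost surely. Moreover, $\mathbb P(\kappa\le\eta)\le C\eta^{\beta-2/3}$ for small $\eta$.*

*Proof.* On the event $\|M\|\le C$, the probability of two eigenvalues in $|z|\le C\varepsilon$ is $O(\varepsilon^{4+\beta})$. For three eigenvalues it is $O(\varepsilon^{6+3\beta})$.

Lemma 4.2(a) with $b=2L_0^N$ gives $\varepsilon^6\le C\varepsilon^{4+\beta}$, so $\beta\le2$. With $b=\varepsilon$ and (4.1), it gives $\mathbb P(\kappa\le\varepsilon^2)\le C\varepsilon^\beta$. So $\kappa>0$ almost surely.

Now let $A\in\mathcal B$ with $\kappa_{uv}\le\eta$. Choose a third index $w$, and name $u,v$ so that $\kappa_{uw}\le\kappa_{vw}$. Let $b$ be the smallest element of $2^{\mathbb Z}$ with $b\ge\max(\kappa_{vw}^{1/2},\eta^{1/4})$. Put $\varepsilon=(\eta/b)^{1/3}$, so that $\varepsilon\le\eta^{1/4}\le b$.

If $\kappa_{vw}\ge\eta^{1/2}$, then (4.2) gives $\kappa_{uw}\le L_0^{4N}\eta/\kappa_{vw}\le4L_0^{4N}\eta/b^2$. Otherwise $\kappa_{uw}\le\eta^{1/2}\le4\eta/b^2$. So Lemma 4.2(b) applies in both cases. The set of such $A$ with a given value of $b$ therefore has probability at most
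$$C\,\varepsilon^{6+3\beta}\,b^2\varepsilon^{-8}=C\eta^{\beta-2/3}\,b^{8/3-\beta}.$$
Sum over dyadic $b\le2L_0^N$ and apply (4.1). ∎

### 4.3 Bounding Pair Collisions

The next estimate plays the role of Minami's bound [Mi]. It uses fractional moments in the spirit of Aizenman and Molchanov [AM].

Let $F(g)=\det(A+\operatorname{diag}g)$, which is affine in each $g_i$. Subscripts denote partial derivatives, and $\partial=\sum_i\partial/\partial g_i$. Let $m_{uv}$ be the minor with row $v$ and column $u$ deleted. It involves neither $g_u$ nor $g_v$. The Desnanot–Jacobi identity reads
$$F_uF_v-FF_{uv}=m_{uv}m_{vu}. \tag{4.4}$$

In this subsection $0<s<1$, $L\ge1$ and $\max|A_{ij}|\le L$. We write $\lesssim$ for an inequality up to a factor $CL^C$, where $C$ may depend on $s$.

**Lemma 4.4.** *Integrating over $|g_i|\le2L$ for $i\ne u,v$, we have $\int|m_{uv}m_{vu}|^{-s}\lesssim\kappa_{uv}^{-s}$.*

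*Proof.* We first find a large coefficient of $m_{uv}$. Let $K=2N!\,L$, and let $p$ maximise $|A(p)|K^{-|p|}$ among paths from $u$ to $v$.

The coefficient of $\prod_{i\notin p}g_i$ in $m_{uv}$ is a signed sum of at most $N!$ terms. Each term is the product of $|p|$ entries, which form a path from $u$ to $v$ and disjoint cycles, together covering the vertices of $p$. One term is $\pm A(p)$.

Let $\Pi$ be any other term. It either contains a cycle or visits the vertices of $p$ in a different order. In both cases the edges of $\Pi$ and $p$, counted with multiplicity, contain a directed cycle. Remove cycles until none is left, say $d\ge2$ edges in total. What remains is a union of two paths $p_1,p_2$ from $u$ to $v$, with $|p_1|+|p_2|=2|p|-d$. By the choice of $p$,
$$|\Pi|\,|A(p)|\le|A(p_1)|\,|A(p_2)|\,L^d\le|A(p)|^2(L/K)^d .$$
So the coefficient has modulus at least $|A(p)|/2\ge K^{-N}\omega_{uv}/2$.

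Since $2s<2$, we have $\int_{|g|\le2L}|\alpha g+\alpha'|^{-2s}d^2g\le CL^2\max(|\alpha|,|\alpha'|)^{-2s}$. Applying this to one variable after another gives $\int|m_{uv}|^{-2s}\lesssim\omega_{uv}^{-2s}$. The Cauchy–Schwarz inequality completes the proof. ∎

**Proposition 4.5.** *If $0<s<1$ and $\mathbb E\kappa^{-s}<\infty$, then $\beta\ge2s$.*

*Proof.* Let $\mathcal E$ be the event that two eigenvalues lie in $|z|\le\varepsilon$ and the others in $1\le|z|\le2$. Then $\mathbb P(\mathcal E)\ge c\varepsilon^{4+\beta}$.

Put $L=\varepsilon^{-\delta}$ with $\delta>0$. The probability that some entry exceeds $L$ in modulus decays faster than any power of $\varepsilon$, so we discard this event. Fix $A$, and let $E$ be the set of remaining diagonals for which $\mathcal E$ occurs. Since $F(a-z\mathbf 1)=\prod_j(z_j-z)$, on $E$ we have
$$|F|\le C\varepsilon^2,\qquad|\partial F|\le C\varepsilon,\qquad|\partial^2F|\ge1 .$$
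All derivatives of $F$ are $\lesssim1$ on $\{\max|g_i|\le2L\}$.

*Step 1: small gradient.* For $t>0$, let $V_t$ be the set of $g$ with
$$\max_i|g_i|\le2L,\qquad|F|\le t^2,\qquad\max_i|F_i|\le t,\qquad|\partial^2F|\ge\tfrac12 .$$
At each point of $V_t$, some $u\ne v$ satisfy $|F_{uv}|\ge1/(2N^2)$. Fix the other $N-2$ variables. Then $F_u$ is affine in $g_v$ and $F_v$ is affine in $g_u$, both with slope $F_{uv}$. So $(g_u,g_v)$ lies in a set of volume $O(t^4)$.

By (4.4), the other variables must satisfy $|m_{uv}m_{vu}|\lesssim t^2$. Markov's inequality and Lemma 4.4 give
$$\operatorname{vol}V_t\lesssim t^{4+2s}\kappa^{-s}. \tag{4.5}$$

*Step 2: large gradient.* Let $t_0=C_1L^{C_1}\varepsilon$ with $C_1$ large. The part of $E$ where $\max_i|F_i|\le t_0$ lies in $V_{t_0}$. The rest is covered by the sets
$$E_{t,u}=\{g\in E:\ t<|F_u|=\max_i|F_i|\le2t\},\qquad t=t_0,2t_0,4t_0,\dots,$$
which are empty unless $t\lesssim1$.

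Slice $E_{t,u}$ by the complex planes parallel to $e_u$ and $\mathbf 1$. On such a plane, the map $(F,\partial F)$ has complex Jacobian
$$F_u\,\partial^2F-\partial F\,\partial F_u .$$
Its modulus is at least $t/2$ on $E_{t,u}$. By Bézout's theorem, each value has at most $N^2$ preimages with non-zero Jacobian. So each slice has volume at most $C\varepsilon^6/t^2$.

Suppose that a slice is non-empty. By Taylor's formula, the ball of radius $t/(C_2L^{C_2})$ in that plane around any point of the slice lies in $V_{3t}$, provided $C_2$ is large. This ball has volume $\gtrsim t^4$. Fubini's theorem and (4.5) now give
$$\operatorname{vol}E_{t,u}\lesssim(\varepsilon/t)^6\operatorname{vol}V_{3t}\lesssim\varepsilon^6t^{2s-2}\kappa^{-s}.$$

Since $s<1$, summing over $t$ gives $\operatorname{vol}E\lesssim\varepsilon^{4+2s}\kappa^{-s}$. The diagonal has a bounded density, so taking the expectation over $A$ gives $\mathbb P(\mathcal E)\le C_\delta\,\varepsilon^{4+2s-C\delta}$. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

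### 4.4 Proof of Theorem 4.1

By Proposition 4.3 we may assume $\beta<2$. If $\beta>4/3$, choose $s$ with
$$\beta/2<s<\min(1,\beta-2/3).$$
Proposition 4.3 gives $\mathbb E\kappa^{-s}<\infty$, which contradicts Proposition 4.5. So $\beta\le4/3$.

Suppose that the assertion on negative moments fails. Then there is $p\in(\beta,2)$ such that $\mathbb E|A_{ij}|^{-p}<\infty$ for every entry that is not almost surely zero. Since $\kappa>0$ almost surely, any $u$ is joined to any $v$ by a path of such entries.

The entries along a path are independent, so $\mathbb E\omega_{uv}^{-p}<\infty$. By Cauchy–Schwarz, $\mathbb E\kappa^{-p/2}<\infty$. Proposition 4.5 gives $\beta\ge p$, a contradiction. ∎

### 4.5 Application: The Mezzadri–Taylor Ensemble

Consider tridiagonal matrices with diagonal $a_j$, super-diagonal $1$ and sub-diagonal $q_j=M_{j+1,j}$. Define $r_j$ by $((z-M)^{-1})_{11}=\sum_jr_j/(z-z_j)$, so that $\sum_j r_j=1$. By [MT, Theorems 2.2 and 3.1, Lemma 3.3], the map $(a,q)\mapsto(z,r)$ is a bijection up to ordering and null sets, and
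$$\Delta(z)^2\prod_jr_j=\prod_jq_j^{N-j},\qquad\frac{d^{2N}a\;d^{2N-2}q}{\prod_j|q_j|^2}=\frac{d^{2N}z\;d^{2N-2}r}{\prod_j|r_j|^2}. \tag{4.6}$$

The ensemble of [MT] has density proportional to $e^{-\|M\|^2/2}\prod_j|q_j|^{\beta(N-j)/2-2}$. Its eigenvalue density is $h|\Delta|^\beta$ with
$$h(z)=c\int e^{-\|M\|^2/2}\prod_j|r_j|^{\beta/2-2}\,d^{2N-2}r .$$
For $N\ge3$ and $\beta>4/3$, $\beta\ne2$, Theorem 4.1 shows that $h$ and $1/h$ are not both locally bounded. The same ensemble shows that the threshold cannot be lowered when $N=3$.

**Proposition 4.6.** *For $N=3$ and $0<\beta<4/3$, this ensemble satisfies all assumptions of Theorem 4.1.*

*Proof.* Only the condition on $h$ needs proof. For $x,y>0$ with $x+y<1$, the convolution of $|r|^{2x-2}$ and $|r|^{2y-2}$ on $\mathbb C$ is a finite multiple of $|r|^{2(x+y)-2}$. Applying this twice shows that $h$ is bounded when $3\beta/4<1$.

For the lower bound, let $z$ range over a compact set and put $d=\max|z_i-z_j|>0$. We have
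$$a_1=\sum_jr_jz_j,\qquad q_1=\sum_{i<j}r_ir_j(z_i-z_j)^2,\qquad q_2=\frac{r_1r_2r_3\Delta^2}{q_1^2},$$
$$q_1(a_1+a_2)=\sum_{i<j}r_ir_j(z_i-z_j)^2(z_i+z_j),\qquad a_1+a_2+a_3=\sum_jz_j .$$
As a polynomial in $(r_1,r_2)$, the quotient $q_1/d^2$ stays in a compact family of non-zero polynomials. Hence $|q_1|\ge cd^2$ on at least half of the unit bidisc. There all entries of $M$ are bounded, so $h\ge c$. ∎

## 5 Ensembles with Polynomial Entries

In the Laguerre and Jacobi models on the line [DE, KN], the entries are dependent but are built from independent variables. We now allow the entries to be polynomials in independent complex variables $X_1,\dots,X_n$, without complex conjugates. We assume that each $X_i$ has a density that is continuous and positive outside a finite set $S_i$.

### 5.1 Low Temperature

**Theorem 5.1.** *Let $N\ge4$, and let the entries of $M$ be polynomials in such variables. If the eigenvalues have a density $h|\Delta|^\beta$ with $h$ locally bounded, then $\beta\le2$.*

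*Proof.* Suppose that $\beta>2$. Let $\Omega=\prod_i(\mathbb C\setminus S_i)$, and let $\Phi:\mathbb C^n\to\mathbb C^N$ give the coefficients of the characteristic polynomial. On compact sets, the density of $\Phi(X)$ is at most $C|\Delta|^{\beta-2}$.

We claim that the spectrum is simple throughout $\Omega$. If $x\in\Omega$ gave a multiple eigenvalue, the ball of radius $\varepsilon$ about $\Phi(x)$ would have probability $o(\varepsilon^{2N})$. But the fibre of $\Phi$ through $x$ has complex dimension at least $n-N$ there. A tube of radius $c\varepsilon$ around a smooth piece of this fibre has probability at least $c\varepsilon^{2N}$, and $\Phi$ maps it into the ball. This proves the claim.

The monodromy of the eigenvalues is finite. So they are single-valued holomorphic functions on a product $\prod_i\mathcal R_i$ of connected finite covers of the factors of $\Omega$. Each $\mathcal R_i$ is a compact Riemann surface with finitely many punctures.

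We now use the argument of Rosenlicht's lemma on units [Ro]. A difference $f=z_k-z_l$ vanishes nowhere and has polynomial growth. As a function of $x_i$, it is therefore meromorphic on the compact surface, with zeros and poles only at the punctures. Their orders are winding numbers, so they do not depend on the other variables. Hence changing the other variables multiplies $f$ by a factor independent of $x_i$. In local coordinates, $\partial_i\partial_j\log f=0$ for $i\ne j$.

Let $\sigma=(z_3-z_1)/(z_2-z_1)$. Both $\sigma$ and $1-\sigma$ are quotients of such differences. For $i\ne j$ we get
$$\sigma\,\partial_i\partial_j\sigma=\partial_i\sigma\,\partial_j\sigma=(\sigma-1)\,\partial_i\partial_j\sigma .$$
So $\partial_i\sigma\,\partial_j\sigma=0$, and $\sigma$ depends on at most one variable.

The same holds for $\tau=(z_4-z_1)/(z_2-z_1)$ and for $\sigma/\tau=(z_3-z_1)/(z_4-z_1)$. Consequently the pair $(\sigma,\tau)$ depends on at most one variable, and it takes values in a null set of $\mathbb C^2$. This is impossible, since the eigenvalues have a density. ∎

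### 5.2 High Temperature: An Exact Tridiagonal Model

The following construction is the complex counterpart of the Jacobi model of Killip and Nenciu [KN]. The normalising integral of the resulting gas is the complex Selberg integral of Dotsenko and Fateev [DF] and Aomoto [Ao]; see also [Ne].

For $x,y>0$ with $x+y<1$, let $B_{\mathbb C}(x,y)$ be the law on $\mathbb C$ with density proportional to $|t|^{2x-2}|1-t|^{2y-2}$.

**Theorem 5.2.** *Let $N\ge2$, $\gamma=\beta/4>0$ and $\alpha_0,\alpha_1>0$, with $\alpha_0+\alpha_1+2(N-1)\gamma<1$. Take independent variables*
$$X_{2j-1}\sim B_{\mathbb C}\big(\alpha_0+(N-j)\gamma,\ \alpha_1+(N-j)\gamma\big),\qquad1\le j\le N,$$
$$X_{2j}\sim B_{\mathbb C}\big((N-j)\gamma,\ \alpha_0+\alpha_1+(N-j-1)\gamma\big),\qquad1\le j<N.$$
*Put $\xi_0=0$, $\xi_1=X_1$ and $\xi_l=(1-X_{l-1})X_l$ for $l\ge2$. Then the tridiagonal matrix with*
$$M_{jj}=\xi_{2j-2}+\xi_{2j-1},\qquad M_{j,j+1}=1,\qquad M_{j+1,j}=\xi_{2j-1}\xi_{2j}$$
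*has eigenvalue density proportional to*
$$|\Delta(z)|^\beta\prod_{j=1}^N|z_j|^{2\alpha_0-2}\,|1-z_j|^{2\alpha_1-2}.$$

*Proof.* The three-term recurrence for determinants and the first identity in (4.6) give
$$U_0:=\prod_jz_j=\prod_j\xi_{2j-1},\qquad U_1:=\prod_j(1-z_j)=\prod_l(1-X_l),$$
$$U_2:=\Delta^2\prod_jr_j=\prod_{j<N}(\xi_{2j-1}\xi_{2j})^{N-j}.$$
Comparing exponents, we see that the law of $X$ is proportional to
$$|U_0|^{2\alpha_0}\,|U_1|^{2\alpha_1-2}\,|U_2|^{2\gamma}\prod_l\frac{d^2X_l}{|X_l|^2}.$$
The changes of variables $X\mapsto\xi\mapsto(a_1,q_1,a_2,\dots,a_N)$ are triangular and are bijective outside null sets. With the second identity in (4.6), they give
$$\prod_l\frac{d^2X_l}{|X_l|^2}=\prod_l\frac{d^2\xi_l}{|\xi_l|^2}=\frac{d^{2N}a\;d^{2N-2}q}{|U_0|^2\prod_j|q_j|^2}=\frac{d^{2N}z\;d^{2N-2}r}{|U_0|^2\prod_j|r_j|^2}.$$
So the density of $(z,r)$ is proportional to the stated function of $z$ times $\prod_j|r_j|^{2\gamma-2}$. The eigenvector components are independent of the eigenvalues and integrate to a constant. ∎

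## 6 Summary and Open Problems

For $N\ge3$, the Coulomb gas in a Gaussian potential has no tridiagonal model with independent entries at any $\beta>0$. For $\beta>4/3$, $\beta\ne2$, it has no model of any shape with independent entries. With dependent entries and the Dotsenko–Fateev weight, an exact tridiagonal model exists for $\beta<2/(N-1)$.

We have not settled the following questions.

1. Does a model with independent entries exist for some $0<\beta\le4/3$ and $N\ge3$? We expect not. It could not be supported on a tree, and it would need an entry that is singular at zero. Proposition 4.6 shows that for $N=3$ and $\beta<4/3$, local bounds on the density cannot decide this.
2. Can $4/3$ be replaced by $4/N$ in Theorem 4.1?
3. Does the Ginibre ensemble have models with independent entries and bounded bandwidth for all $N$?

Our theorems concern exact eigenvalue laws at finite $N$. They do not exclude ensembles whose local statistics approach those of the Coulomb gas only as $N\to\infty$.

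## References

[AM] M. Aizenman, S. Molchanov, *Localization at large disorder and at extreme energies: an elementary derivation*, Commun. Math. Phys. **157** (1993) 245.

[AMP] G. Akemann, A. Mielke, P. Päßler, *Spacing distribution in the 2D Coulomb gas: Surmise and symmetry classes of non-Hermitian random matrices at non-integer β*, Phys. Rev. E **106** (2022) 014146.

[AMPT] G. Akemann, F. Mezzadri, P. Päßler, H. Taylor, *Logarithmic spectral distribution of a non-Hermitian β-ensemble*, SIGMA **22** (2026) 058.

[Ao] K. Aomoto, *On the complex Selberg integral*, Quart. J. Math. **38** (1987) 385.

[Ch] D. Chafaï, *Aspects of Coulomb gases*, arXiv:2108.10653.

[Cr] H. Cramér, *Über eine Eigenschaft der normalen Verteilungsfunktion*, Math. Z. **41** (1936) 405.

[DE] I. Dumitriu, A. Edelman, *Matrix models for beta ensembles*, J. Math. Phys. **43** (2002) 5830.

[DF] V. S. Dotsenko, V. A. Fateev, *Four-point correlation functions and the operator algebra in 2D conformal invariant theories with central charge c ≤ 1*, Nucl. Phys. B **251** (1985) 691.

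[GH] R. Grobe, F. Haake, *Universality of cubic-level repulsion for dissipative quantum chaos*, Phys. Rev. Lett. **62** (1989) 2893.

[Gi] J. Ginibre, *Statistical ensembles of complex, quaternion, and real matrices*, J. Math. Phys. **6** (1965) 440.

[Ha] T. E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proc. Cambridge Philos. Soc. **56** (1960) 13.

[KN] R. Killip, I. Nenciu, *Matrix models for circular ensembles*, Int. Math. Res. Not. **2004**, 2665.

[KV] M. Krishnapur, B. Virág, *The Ginibre ensemble and Gaussian analytic functions*, arXiv:1112.2457.

[Lá] L. László, *An attainable lower bound for the best normal approximation*, SIAM J. Matrix Anal. Appl. **15** (1994) 1035.

[Mi] N. Minami, *Local fluctuation of the spectrum of a multidimensional Anderson tight binding model*, Commun. Math. Phys. **177** (1996) 709.

[MT] F. Mezzadri, H. Taylor, *A matrix model of a non-Hermitian β-ensemble*, Random Matrices Theory Appl. **14** (2025) 2450027, arXiv:2305.13184.

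[Ne] Yu. A. Neretin, *On the Dotsenko–Fateev complex twin of the Selberg integral and its extensions*, arXiv:2212.09112.

[Pä] P. Päßler, *Non-Hermitian Random Matrices: Study of Beta-Ensembles and Symmetry Classes*, doctoral thesis, Bielefeld University (2026), arXiv:2611.40872.

[Ro] M. Rosenlicht, *Toroidal algebraic groups*, Proc. Amer. Math. Soc. **12** (1961) 984.

[XCR] Z. Xiao, Z. Chen, S. Ryu, *Exact joint eigenvalue densities of non-Hermitian random matrices are Calogero scattering states*, arXiv:2609.00164.
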